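# When Does a Distributionally Robust Cox Model Learn? Collapse Thresholds under Subpopulation Shift and Outlier Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Jo and Chae (2026) fit survival models by trimming an $\epsilon$-fraction of the data and minimizing the Cox loss on the worst $\alpha$-fraction of the remainder. We ask when this objective prefers any risk score to a constant, and answer at the population level for uncensored continuous times. For every distribution and every continuous ranking, the smallest usable $\alpha$ is determined, up to a square-root logarithmic factor, by the spectral radii of explicit matrices. We then randomly mismatch a fraction $\eta$ of the survival times. Without trimming, the constant becomes the unique minimizer, for every clean distribution, once $\eta$ exceeds
$$\Big(\frac32+o(1)\Big)\,\alpha^2\,\frac{\log\log(1/\alpha)}{\log(1/\alpha)} .$$
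The constant $3/2$ is sharp, whereas bounded additive losses can tolerate $\eta$ of order $\alpha$. For $\alpha^2\ll\eta\le\alpha/2$, the sharp amount of trimming needed is $(1/2+o(1))\eta$. Finally, any score that beats the constant satisfies a distribution-free bound on its worst-group C-index.

## 1 Introduction

A survival model is often expected to rank patients correctly within subpopulations that are not labeled in the training data. Distributionally robust optimization (DRO) pursues this goal by minimizing the loss on the least favorable subpopulation of a given size (Duchi and Namkoong, 2021; Hu and Chen, 2024). Because that subpopulation may consist largely of outliers, DRO is often combined with trimming (Zhai et al., 2021).

Recently, Kim et al. (2026) formulated this combination for the Cox partial likelihood, with the weights entering the risk sets. They characterize the optimal weights for additive losses and analyze an algorithm locally. Their results leave open what the global minimizer is, and in particular whether it uses the covariates at all.

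This question is delicate because the Cox loss only compares members of a subpopulation with each other. A subpopulation can consist of patients with nearly equal scores, together with a few badly ranked ones. A useful score must therefore vary enough over every short range of ranks to outweigh errors that span its entire range. We show that this requirement is an eigenvalue problem, and we solve that problem asymptotically under random contamination.

We make three contributions.

- We characterize, for an arbitrary distribution and ranking, the smallest $\alpha$ at which some monotone recalibration beats the constant (Theorem 1). We also show that beating the constant certifies the worst-group C-index (Proposition 2).
- We find the sharp level of random mismatching at which the untrimmed objective collapses for every clean distribution and model class (Theorem 2).
- We show that trimming asymptotically half of the mismatched mass is necessary in the range $\alpha^2\ll\eta\le\alpha/2$, and is sufficient for perfectly predictable clean data (Theorem 3).

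## 2 Related Work

**Robust Survival Analysis.** Farcomeni and Viviani (2011) trim the Cox partial likelihood. Hu and Chen (2024) apply DRO through sample splitting or the full likelihood. We study the coupled objective of Kim et al. (2026), which is the closest work. To our knowledge, no collapse threshold was known for it. Raykar et al. (2007) and Nowak-Vila et al. (2023) relate training losses to the C-index on a single population. Our certificate holds simultaneously on all latent groups.

**Degenerate Solutions in Robust Learning.** The $\nu$-SVM minimizes a conditional value-at-risk (CVaR) objective (Takeda and Sugiyama, 2008) and has a trivial solution below a critical $\nu$ (Chang and Lin, 2001). Croux et al. (2002) show that outliers can drive logistic regression coefficients to zero. Zhai et al. (2021) document the sensitivity of DRO to outliers. Li et al. (2024) use the smallest subpopulation size with acceptable loss as a robustness certificate, and our $\alpha^\star$ is of this type. These works concern additive losses. The quadratic scale in Theorem 2 comes from comparisons across samples, and it requires no extreme covariates. The "criterion collapse" of Holland (2024) is a different notion, in which optimality for one criterion implies optimality for another.

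## 3 Problem Setup

Let $P$ be the distribution of the covariate $X$, observed time $Y$, and event indicator $\Delta$. A *score* is a function $f$ such that $f(X)^2$ and $e^{f(X)}$ are integrable. The Cox loss under $Q$ is
$$
\mathcal L(Q,f)=\mathbb E_Q\Big[\Delta\Big\{\log \mathbb E_Q\big[e^{f(X')}\mathbf 1\{Y'\ge Y\}\mid Y\big]-f(X)\Big\}\Big],
$$
where primes denote an independent copy. Let $\mathcal Q_\gamma(P)$ be the set of probability measures $Q$ with $\gamma Q\le P$. For $\alpha\in(0,1]$ and $\epsilon\in[0,1)$, the objective of Kim et al. (2026) is
$$
\mathcal R(f)=\inf_{Q'\in\mathcal Q_{1-\epsilon}(P)}\ \sup_{Q\in\mathcal Q_\alpha(Q')}\mathcal L(Q,f).
$$

We call $f$ *informative* if $\mathcal R(f)<\mathcal R(0)$. The objective *collapses* if no score is informative. In that case the zero score is a global minimizer in every model class containing it.

Censoring gives one elementary cause of collapse.

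**Proposition 1 (Collapse through censoring).** *If $P(\Delta=0)\ge\epsilon+\alpha(1-\epsilon)$, then the objective collapses.*

*Proof.* Every $Q'$ has censored mass at least $\alpha$, so some feasible $Q$ is entirely censored. Hence $\mathcal R(f)\ge0$. Risk sets have mass at most one, so $\mathcal R(0)\le0$. ∎

This also applies to empirical distributions. At the censoring rates reported by Kim et al. (2026), it covers 12 of their 15 pairs $(\alpha,\epsilon)$ on FLC and 7 on METABRIC. It does not contradict their C-indices, which are measured after finitely many iterations and are unchanged when a score is shrunk toward zero.

Our main results concern a second cause, which would remain even if all event times were known. **From now on, $\Delta=1$ and $Y=T$ has a continuous distribution.** Then $\mathcal L(Q,0)=\int_0^1\log(1-u)\,du=-1$ for every feasible $Q$, so $\mathcal R(0)=-1$.

## 4 Main Results

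We first treat arbitrary distributions and then specialize to mismatched survival times. Proofs are given in Appendix A.

### 4.1 Spectral characterization

Fix a ranking variable $g(X)$ with a continuous distribution. Let $\alpha^\star$ be the infimum of those $\alpha$ for which some nondecreasing function of $g$ is informative, with $\alpha^\star=1$ if there is none. A score that is informative at $\alpha$ remains so at larger values.

Under a distribution $Q'$, let $U$ and $V$ be the uniformly distributed ranks of $T$ and $-g(X)$. A perfect ranking has $U=V$. Define an $N\times N$ matrix by
$$
A_{ij}=\mathbf 1\{i\le j\}\,Q'\Big(U\le\tfrac{i-1}N,\ V>\tfrac jN\Big)+\mathbf 1\{i\ge j\}\,Q'\Big(U>\tfrac iN,\ V\le\tfrac{j-1}N\Big).
$$
Thus $A_{ij}$ is the mass of patients whose path from observed rank to predicted rank passes entirely over bins $i$ and $j$, in that order. Let $\rho_N(Q')$ be the spectral radius of $A$, and set
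$$
\sigma=\inf_{Q'\in\mathcal Q_{1-\epsilon}(P)}\ \inf_{N\ge1}\ \max\Big\{\frac1N,\ \rho_N(Q')\Big\}.
$$
The first and last rows and columns of $A$ vanish, so $\sigma\le1/2$.

**Theorem 1 (Spectral characterization of collapse).** *For every $P$, $g$ and $\epsilon$,*
$$
\frac{\sigma}{6}\ \le\ \alpha^\star\ \le\ 160\,\sigma\sqrt{\log(1/\sigma)},
$$
*where the right-hand side is zero if $\sigma=0$.*

The threshold depends on the direction of the ranking errors as well as their mass. Errors in a single direction make $A$ triangular, so its spectral radius is its largest diagonal entry. Overlapping errors in both directions create cycles and can make the spectral radius much larger.

Beating the constant also controls the metric used to evaluate these models. We count tied scores as one half in the C-index.

**Proposition 2 (Worst-group certificate).** *Let $f$ be informative, and let $P_k$ be any latent group of proportion $\pi$, meaning $\pi P_k\le P$. Then the C-index of $f$ under $P_k$ is at least*
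$$
\Big(1-\frac{\epsilon+\alpha(1-\epsilon)}{\pi}\Big)_+^2 .
$$

Taking $\pi=1$ shows that the objective collapses unless some score has overall C-index at least $(1-\alpha)^2(1-\epsilon)^2$. For $(\alpha,\epsilon)=(0.1,0)$ this requires $0.81$, even when the Cox model is correctly specified.

### 4.2 Sharp threshold under mismatched survival times

Let $P_0$ be a clean distribution with marginals $P_X$ and $P_T$, and let
$$
P=(1-\eta)P_0+\eta\,P_X\otimes P_T. \tag{1}
$$
This is Huber contamination in which a fraction $\eta$ of patients receive the survival time of a random other patient. Both marginals are unchanged. We call $P_0$ *noiseless* if $X=T$ is uniform on $(0,1)$. Define
$$
\eta_\alpha=\alpha^2\,\frac{\log\log(1/\alpha)}{\log(1/\alpha)} .
$$

**Theorem 2 (Sharp collapse threshold without trimming).** *Let $\epsilon=0$ and $\lambda>0$. There is $\alpha_0>0$, depending only on $\lambda$, such that the following hold under (1) for $\alpha<\alpha_0$.*

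*(i) If $\lambda>3/2$ and $\eta\ge\lambda\eta_\alpha$, then for every $P_0$, every nonconstant score satisfies $\mathcal R(f)>\mathcal R(0)$.*

*(ii) If $\lambda<3/2$, $\eta\le\lambda\eta_\alpha$, and $P_0$ is noiseless, then an informative score exists.*

For comparison, consider the additive loss $|T-h(X)|$ on the same noiseless distribution. Under (1), the predictor $h(x)=x$ has worst-subpopulation loss at most $\eta/\alpha$, while every constant has loss at least $1/4$. That objective does not collapse for any $\eta<\alpha/4$.

Theorem 2 also shows that the logarithm in Theorem 1 is needed. Take the noiseless $P_0$, $g(x)=-x$, and $\eta=2\eta_\alpha$. Every entry of $A$ is at most $\eta$, so $\rho_N\le N\eta$ and $\sigma\le2\sqrt\eta$. Since $\alpha^\star\ge\alpha$, the ratio $\alpha^\star/\sigma$ is at least a constant multiple of $\sqrt{\log(1/\alpha)/\log\log(1/\alpha)}$.

### 4.3 The amount of trimming required

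**Theorem 3 (Trimming half of the outliers).** *Under (1), let $0<\eta\le\alpha/2$ and $0\le\epsilon<1/2$.*

*(i) If $\epsilon\le\eta/2-3(\alpha\eta)^{2/3}$, then the objective collapses for every $P_0$.*

*(ii) If $\epsilon\ge\eta/2$ and $P_0$ is noiseless, then an informative score exists.*

The two bounds agree to first order when $\eta/\alpha^2\to\infty$. In part (ii), the outer minimization removes only the patients who outlive their predicted rank. This makes the errors one-directional, and an exponentially shaped score absorbs those that remain.

## 5 Conclusion

The coupled Cox objective either collapses or certifies concordance on every sufficiently large group. The transition is governed by a spectral radius, and without trimming, a mismatched fraction smaller than $\alpha^2$ already forces collapse. The three theorems concern population objectives. They do not cover finite samples or censoring rates strictly between zero and the level in Proposition 1. We do not know the best constant in Proposition 2.

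## References

- Chang, C.-C. and Lin, C.-J. (2001). Training $\nu$-support vector classifiers: theory and algorithms. *Neural Computation* 13.
- Croux, C., Flandre, C. and Haesbroeck, G. (2002). The breakdown behavior of the maximum likelihood estimator in the logistic regression model. *Statistics & Probability Letters* 60.
- Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *JRSS B* 39.
- Duchi, J. and Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics* 49.
- Farcomeni, A. and Viviani, S. (2011). Robust estimation for the Cox regression model based on trimming. *Biometrical Journal* 53.
- Holland, M. J. (2024). Criterion collapse and loss distribution control. *ICML*.
- Hu, S. and Chen, G. H. (2024). Fairness in survival analysis with distributionally robust optimization. *JMLR* 25.
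- Kim, S., Jo, S. H. and Chae, M. (2026). Distributionally robust survival models under subpopulation shift and outlier contamination. arXiv:2610.02868.
- Li, M., Mittal, D., Namkoong, H. and Xia, S. (2024). Evaluating model performance under worst-case subpopulations. arXiv:2407.01316.
- Nowak-Vila, A., Elgui, K. and Robin, G. (2023). A statistical learning take on the concordance index for survival analysis. arXiv:2302.12059.
- Raykar, V. C., Steck, H., Krishnapuram, B., Dehing-Oberije, C. and Lambin, P. (2007). On ranking in survival analysis: bounds on the concordance index. *NeurIPS*.
- Savage, I. R. (1956). Contributions to the theory of rank order statistics: the two-sample case. *Annals of Mathematical Statistics* 27.
- Takeda, A. and Sugiyama, M. (2008). $\nu$-support vector machine as conditional value-at-risk minimization. *ICML*.
- Zhai, R., Dan, C., Kolter, J. Z. and Ravikumar, P. (2021). DORO: distributional and outlier robust optimization. *ICML*.

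## A Appendix

We first reduce the problem to a linear rank statistic (A.1). We then prove Theorem 1 (A.2), Proposition 2 (A.3), Theorem 2 (A.4), and Theorem 3 (A.5). Throughout, $c=1-1/e$.

### A.1 Reduction to a rank statistic

Let $U$ be the rank of $T$. Write $f(X)=\psi(V)$, where $V$ is uniform and $\psi$ is nonincreasing and left-continuous. For a general score, $V$ is the rank of $-f(X)$, with ties broken by an independent uniform variable. This does not change the attainable losses. We identify measures with their $(U,V)$-images, since a submeasure of an image lifts through its density.

Let $m$ be the measure on $(0,1)$ with $m([v,v'))=\psi(v)-\psi(v')$. Define
$$
K(z,a)=\begin{cases}P(U\le z,\ V>a),&a\ge z,\\ P(U>z,\ V\le a),&a\le z.\end{cases}
$$
The two expressions agree at $a=z$ because both marginals are uniform.

For a measure $\nu\le P$ of mass $s$, let $p$ be the rank of $U$ under $\nu/s$, and set
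$$
w=1+\log(1-p),\qquad S(\nu)=\int fw\,d\nu .
$$
These are the log-rank weights of Savage (1956). A *center* of $\nu$ is a point $z$ with $\nu(U\le z)=cs$. We have $0\le w\le1$ on $\{U\le z\}$ and $w\le0$ on $\{U>z\}$. Since $p$ is uniform under $\nu/s$,
$$
\int w\,d\nu=0,\qquad \int_{U\le z}w\,d\nu=\frac se,\qquad\int w^2d\nu=s,\qquad\int(c-p)w\,d\nu=\frac s4 . \tag{2}
$$

Let $G(x)=-(1-x)\log(1-x)$, so that $G\le1/e$ and $\int_0^1G=1/4$. If $\xi\le\nu$ has mass $b$, then comparison with the latest and earliest portions of $\nu$ gives
$$
-b\log(s/b)\le\int w\,d\xi\le sG(b/s). \tag{3}
$$
Both $f$ and $w$ are square integrable, so Fubini's theorem gives
$$
S(\nu)=\int\tau(a)\,m(da),\qquad \tau(a)=\int_{V\le a}w\,d\nu=-\int_{V>a}w\,d\nu. \tag{4}
$$

**Lemma 1 (Linearization).** *We have*
$$0\le\mathcal L(\nu/s,f)+1+S(\nu)/s\le(\sup f-\inf f)^2/8.$$
*Consequently, with $s=\alpha(1-\epsilon)$:*

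*(a) If $f$ is informative, there is $\mu\le P$ of mass $1-\epsilon$ such that $S(\nu)>0$ for every $\nu\le\mu$ of mass $s$.*

*(b) If $f$ is bounded and $\inf_\nu S(\nu)>0$ for some $\mu\le P$ of mass $1-\epsilon$, then $tf$ is informative for small $t>0$.*

*Proof.* Let $F$ be the distribution function of $T$ under $\nu/s$. The logarithmic term of the loss at time $t$ is
$$\log(1-F(t))+\log\mathbb E[e^f\mid T\ge t].$$
The first summand has mean $-1$. By Jensen's inequality and Hoeffding's lemma, the second exceeds $\mathbb E[f\mid T\ge t]$ by an amount between $0$ and $(\sup f-\inf f)^2/8$. By Fubini's theorem,
$$\int\mathbb E[f\mid T\ge t]\,dF(t)=-\mathbb E[f\log(1-F(T))].$$
This proves the inequalities and hence (a). For (b), $S$ is linear in $t$ while the remainder is $O(t^2)$ uniformly in $\nu$. ∎

**Lemma 2 (Two test subpopulations).**

*(a) Suppose $\mu(U\le z,V>v)\ge cs$ and $\mu(U>z,V\le v)\ge(1-c)s$. Scale these two restrictions of $\mu$ to masses $cs$ and $(1-c)s$, and let $\nu$ be their sum. Then $S(\nu)\le0$, with equality only if $f$ is constant $\nu$-almost everywhere.*

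*(b) Let $J=(v_0,v_1]$, and let $\nu=\nu_E+\nu_B+\nu_L$ have mass $s$. Suppose the three parts occur in this order in time and are carried by $\{V>v_1\}$, $\{V\in J\}$ and $\{V\le v_0\}$, respectively. If $\nu_E$ and $\nu_L$ each have mass at most $xs$, where $0<x<1/e$, then*
$$
S(\nu)\le s\int_JG\Big(\frac{\nu(V\le a)}s\Big)m(da)-w_E\int_{a>v_1}\nu_E(V>a)\,m(da)-w_L\int_{a\le v_0}\nu_L(V\le a)\,m(da),
$$
*where $w_E=1+\log(1-x)$ and $w_L=\log(1/x)-1$. Both constants are at least $5/6$ when $x=e^{-2}$.*

*Proof.* In (a), $z$ is a center, so $(f-\psi(v))w\le0$ on both parts. Also, $w\ne0$ almost everywhere. In (b), we have $w\ge w_E$ on $\nu_E$ and $w\le-w_L$ on $\nu_L$. Use these bounds in (4) for $a\notin J$, and use (3) for $a\in J$. ∎

### A.2 Proof of Theorem 1

We turn an informative score into a positive vector $x$ with $Ax\le rx$, and then reverse the construction. We use the following standard facts about a nonnegative matrix with spectral radius $\rho$: such a vector implies $\rho\le r$; such a vector exists whenever $r>\rho$; and $A_{ii}\le\rho$.

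A score is informative exactly when it is informative without trimming for some $Q'\in\mathcal Q_{1-\epsilon}(P)$. The score constructed below is bounded, so it suffices to treat $\epsilon=0$.

**Step 1: Lower bound.** Let $f=\psi(V)$ be informative. We show that $\sigma\le6\alpha$, and may assume $\alpha\le1/3$. Lemmas 1(a) and 2(a) give $K(z,z)<c\alpha$ for all $z$.

Take $N=\lfloor1/(3\alpha)\rfloor$, so that $3\alpha\le1/N\le6\alpha$. For $1<i<N$, let $J_i=((i-1)/N,i/N]$ and $x_i=m(J_i)<\infty$. Then
$$P(U\in J_i,\ V\in J_i)\ge1/N-2\alpha\ge\alpha.$$
Let $\nu_E$ and $\nu_L$ be one fifth of $P$ restricted to
$$\{U\le(i-1)/N,\ V>i/N\}\quad\text{and}\quad\{U>i/N,\ V\le(i-1)/N\}.$$
Each has mass at most $c\alpha/5<e^{-2}\alpha$. Complete them to mass $\alpha$ with a part $\nu_B$ on $J_i\times J_i$. Lemma 2(b) yields
$$
0<S(\nu)\le\frac\alpha e\,x_i-\frac16\sum_{j\ne i,\ 1<j<N}A_{ij}x_j .
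$$
Hence every $x_i$ is positive. Since $A_{ii}\le2c\alpha$ and the extreme rows and columns vanish, $\rho_N\le(6/e+2c)\alpha<6\alpha$. Thus $\sigma\le6\alpha$.

**Step 2: Construction of a score.** Fix $r\in(\sigma,0.6)$ and choose $N$ with $\max\{1/N,\rho_N\}<r$. Put
$$\alpha=160\,r\sqrt{\log(1/r)},\qquad\theta=\frac1{2\log(1/r)}.$$
It suffices to show $\alpha^\star\le\alpha$ and let $r\downarrow\sigma$. We may assume $\alpha\le1$. Then $r<1/100$, so $\alpha\ge160r$ and $\theta<1/e$.

Choose $x>0$ with $Ax\le rx$. For $1\le j<N$, set
$$a_j=j/N,\qquad y_j=\min\{x_j,x_{j+1}\},\qquad m_j=y_j^{1-\theta},$$
and define $\psi(v)=\sum_jm_j\mathbf 1\{v\le a_j\}$.

**Step 3: Bounds on $\tau$.** Let $\nu\le P$ have mass $\alpha$ and center $z$, and put $h=\alpha/40$. Since $c\alpha\le z\le1-(1-c)\alpha$, we have $[z-h,z+h]\subset(0,1)$. If $z$ lies in bin $i$, then
$$K(z,z)\le A_{ii}+1/N\le2r\le h.$$

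For $|a-z|\le h$, the sets $\{U\le z,V>a\}$ and $\{U>z,V\le a\}$ therefore each have mass at most $\alpha/20$. By (2) and (3),
$$
\tau(a)\ge\alpha\Big(\frac1e-\frac1{20}-\frac{\log20}{20}\Big)\ge\frac\alpha6 . \tag{5}
$$

For general $a$, discard the nonnegative contribution to $\tau(a)$ in (4). This gives $\tau(a)\ge-b$ if $a\ge z$, and $\tau(a)\ge-b\log(\alpha/b)$ if $a\le z$, for some $b\le\min\{\alpha,K(z,a)\}$. Since $\max\{1,\log t\}\le t^\theta/(e\theta)$ for $t\ge1$,
$$
\tau(a)\ge-\frac{\alpha^\theta K(z,a)^{1-\theta}}{e\theta}. \tag{6}
$$

**Step 4: Summation.** Since $hN\ge4$, at least $hN-2\ge\alpha N/80$ indices $i$ satisfy $z\le a_{i-1}<a_i\le z+h$. Choose one with the smallest $m_i$. For $j>i$, we have $K(z,a_j)\le\min\{A_{ij},A_{i+1,j}\}$ and $y_j\le x_j$. Hence
$$\sum_{j>i}K(z,a_j)\,y_j\le r\min\{x_i,x_{i+1}\}=ry_i.$$
Hölder's inequality gives $\sum_{j>i}K(z,a_j)^{1-\theta}m_j\le N^\theta r^{1-\theta}m_i$. Using (5) up to $z+h$ and (6) beyond it,
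$$
\sum_{a_j>z}\tau(a_j)m_j\ge m_i\Big[\frac{\alpha^2N}{480}-\frac{(\alpha N)^\theta r^{1-\theta}}{e\theta}\Big].
$$
We have $N>1/r$, $\alpha\le1$ and $r^{2\theta}=1/e$. The ratio of the two terms in brackets is therefore
$$
\frac{e\theta\alpha}{480}\Big(\frac{\alpha N}r\Big)^{1-\theta}\ge\frac{\theta\alpha^2}{480\,r^2}=\frac{160^2}{960}>1 .
$$

The same lower bound holds for the sum over $a_j<z$. There we use indices with $z-h\le a_i<a_{i+1}\le z$. For $j<i$, we use $K(z,a_j)\le\min\{A_{i,j+1},A_{i+1,j+1}\}$ and $y_j\le x_{j+1}$. A term with $a_j=z$ is positive by (5).

Thus $S(\nu)$ is bounded below by a positive constant independent of $\nu$, and Lemma 1(b) applies. ∎

### A.3 Proof of Proposition 2

We bound discordant pairs by overlaps of displacement intervals, in the spirit of Diaconis and Graham (1977).

Take $\mu$ and $s$ from Lemma 1(a), and assume $\pi>\epsilon+s$. The minimum $\mu'$ of the measures $\mu$ and $\pi P_k$ has mass $M\ge\pi-\epsilon$. Recompute $U,V$ under $P'=\mu'/M$, and put $\beta=s/M$ and $d=(2c-1)\beta$. Every submeasure of $P'$ of mass $\beta$ has $S>0$.

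Assign to each patient the interval $[\min\{U,V+d\},\max\{U,V+d\})$. The mass of intervals containing $z$ is $b_1+b_2$, where
$$b_1=P'(U\le z,\ V>z-d),\qquad b_2=P'(U>z,\ V\le z-d).$$
For $z\in[d,1]$ we have $b_1-b_2=d$, so $b_1\ge c\beta$ if and only if $b_2\ge(1-c)\beta$. Lemma 2(a) excludes this, and therefore $b_1+b_2<\beta$. For other $z$, we have $b_2=0$ and $b_1\le d\le\beta$.

The left endpoints have a continuous distribution. Consider a patient whose left endpoint has rank $t$. A mass of at least $(t-\beta)_+$ of the intervals ends no later than this endpoint. Those patients have smaller $U$ and smaller $V$, so the resulting pairs are concordant. The C-index under $P'$ is thus at least
$$2\int_0^1(t-\beta)_+\,dt=(1-\beta)^2.$$
Since $P_k\ge(M/\pi)P'$, the C-index under $P_k$ is at least $(M-s)^2/\pi^2\ge(\pi-\epsilon-s)^2/\pi^2$. ∎

### A.4 Proof of Theorem 2

Write $\Lambda=\log(1/\alpha)$ and $\ell=\log\Lambda$. Under (1), the mismatched part of the law of $(U,V)$ is $\eta$ times Lebesgue measure on the square. Part (i) uses only a lower bound on this density and part (ii) only an upper bound. We may therefore calculate with $\eta=\lambda\alpha^2\ell/\Lambda$, for which $\log(\alpha/\eta)=(1+o(1))\Lambda$.

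Define
$$
\Phi(z)=\int_{(0,z]}a\,m(da),\qquad\Psi(z)=\int_{(z,1)}(1-a)\,m(da),
$$
which are finite because $\psi$ is integrable. All error terms below refer to $\alpha\to0$. They depend only on $\lambda$ and a fixed constant $\gamma$, and not on $P_0$ or $f$.

**Proof of (i).** We derive a growth inequality for $m$ and show that it has no nonzero solution. Suppose that $f$ is nonconstant and $\mathcal R(f)\le-1$. By Lemma 1, $S(\nu)\ge0$ for every $\nu\le P$ of mass $\alpha$.

Let
$$G_\gamma(x)=\max\{G(x'):x'\in[0,1],\ |x'-x|\le2\gamma\},\qquad \Gamma=\int_0^{1+\gamma}G_\gamma.$$
As $\gamma\to0$, $\Gamma\to1/4$. Since $4\lambda/6>1$, we can fix a small $\gamma>0$ such that
$$
\kappa:=\frac\lambda\Gamma\int_{2\gamma}^{1-2\gamma}u(1-u)\,du>1 .
$$

**Step 1: Localization.** Suppose $K(z,z)\ge c\alpha$ for some $z$. The measure in Lemma 2(a), with $v=z$, dominates a positive multiple of Lebesgue measure on both quadrants. Their $V$-projections cover $(0,1)$, so $S(\nu)<0$, a contradiction. Therefore
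$$\mathbb E|U-V|=2\int_0^1K(z,z)\,dz\le2\alpha,\qquad P(|U-V|>\sqrt\alpha)\le2\sqrt\alpha.$$

Put $h=(1+\gamma)\alpha$. Call $z\in[\gamma,1-\gamma]$ *regular* if
$$P(z<V\le z+h,\ |U-V|>\sqrt\alpha)\le\gamma\alpha.$$
The integral of this probability over $z$ is at most $2h\sqrt\alpha$. Hence the irregular points have Lebesgue measure $O(\sqrt\alpha)$.

**Step 2: The growth inequality.** Fix a regular $z$. Let $\nu_E$ and $\nu_L$ be $\eta$ times Lebesgue measure on
$$\{U<z-2\sqrt\alpha,\ V>z+h\}\quad\text{and}\quad\{U>z+2\sqrt\alpha,\ V\le z\}.$$
The set $\{z<V\le z+h,\ |U-V|\le\sqrt\alpha\}$ has mass at least $\alpha$ and lies between these two sets in time. Choose $\nu_B$ on it so that $\nu=\nu_E+\nu_B+\nu_L$ has mass $\alpha$.

The part $\nu_B$ omits mass at most $\gamma\alpha+\eta$ from the strip $\{z<V\le z+h\}$, and $\nu_L$ has mass at most $\eta$. Thus $|\nu(V\le a)-(a-z)|\le2\gamma\alpha$ for $a\in(z,z+h]$. Lemma 2(b) with $x=\eta/\alpha$ gives
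$$
\alpha\int_{(z,z+h]}G_\gamma\Big(\frac{a-z}\alpha\Big)m(da)\ge(1-o(1))\,\eta\,\big[\Lambda(1-z)\Phi(z)+z\Psi(z+h)\big].
$$

Let $\gamma\le u<u'\le1-\gamma$ with $u'-u\ge\alpha^{1/4}$. Integrate over the regular $z\in[u,u'-h]$, which have measure $(1-o(1))(u'-u)$. The left side integrates to at most $\alpha^2\Gamma\,m((u,u'])$. By monotonicity of $\Phi$ and $\Psi$,
$$
m((u,u'])\ge(1-o(1))\frac{\lambda\ell}\Gamma(u'-u)\Big[(1-u')\Phi(u)+\frac{u\,\Psi(u')}\Lambda\Big]. \tag{7}
$$

**Step 3: Contradiction.** Partition $[2\gamma,1-2\gamma]$ into intervals of length between $\alpha^{1/4}$ and $2\alpha^{1/4}$. On each of them, $\Phi(u')\ge\Phi(u)+u\,m((u,u'])$, so (7) gives
$$\Phi(u')\ge\Phi(u)\Big[1+(1-o(1))\frac{\lambda\ell}{\Gamma}\,u(1-u')(u'-u)\Big].$$
Since $\ell\alpha^{1/4}\to0$, multiplying these inequalities yields
$$\Phi(1-2\gamma)\ge\Lambda^{\kappa-o(1)}\,\Phi(2\gamma).$$

Next apply (7) to $(1-2\gamma,1-\gamma]$ and to $(\gamma,2\gamma]$. Since $\gamma^3\lambda\ell/\Gamma\to\infty$, for small $\alpha$ we obtain
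$$
\Psi(2\gamma)\ge\gamma\,m((1-2\gamma,1-\gamma])\ge\Phi(1-2\gamma),\qquad\Phi(2\gamma)\ge\gamma\,m((\gamma,2\gamma])\ge\frac{\Psi(2\gamma)}\Lambda .
$$
Together these give $\Phi(2\gamma)\ge\Lambda^{\kappa-1-o(1)}\Phi(2\gamma)$. Hence $\Phi(2\gamma)=0$, and then $\Psi(2\gamma)=0$. Thus $m=0$ and $f$ is constant, a contradiction. ∎

**Proof of (ii).** We construct a score whose slope grows at nearly the rate in (7). Here $U=T$ and $V=X$. Fix $\gamma\in(0,1)$ such that
$$\kappa':=4(1+\gamma)\lambda\Big(\frac16+\frac\gamma2\Big)<1.$$
Put $B=4(1+\gamma)\lambda\ell$ and
$$
D(v)=(1-v+\gamma)\exp\Big(B\int_0^va(1-a+\gamma)\,da\Big),\qquad\psi(v)=\int_v^1D(a)\,da .
$$
Then $m(da)=D(a)\,da$, and $1+B\Phi(v)$ equals the exponential factor in $D(v)$. Consequently,
$$
\gamma\le D\le2\Lambda^{\kappa'},\qquad(1-v)\Phi(v)\le D(v)/B,\qquad|(\log D)'|=O(\ell). \tag{8}
$$

Let $\nu\le P$ have mass $\alpha$ and center $z$. Write $\nu=\nu_0+\nu_1$, where $\nu_0$ is carried by the diagonal $\{U=V\}$ and $\nu_1$ has density at most $\eta$. We bound their contributions to $S(\nu)=\int(\psi(V)-\psi(z))w\,d\nu$.

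On the diagonal, $|V-z|\ge\alpha|p-c|$ and the integrand is nonnegative. By the last bound in (8), the integrand is at least $(1-o(1))\alpha D(z)(c-p)w$. By (2) and Cauchy–Schwarz,
$$\int(c-p)w\,d\nu_0\ge\alpha/4-\sqrt{\alpha\eta}.$$
Thus $\nu_0$ contributes at least $(1-o(1))\alpha^2D(z)/4$.

The contribution of $\nu_1$ is
$$
\int_0^z\Big(\int_{V\le a}w\,d\nu_1\Big)D(a)\,da-\int_z^1\Big(\int_{V>a}w\,d\nu_1\Big)D(a)\,da .
$$
The second inner integral is at most $\eta$. In the first, negative weights occur only on $\{U>z,V\le a\}$, which has $\nu_1$-mass at most $\eta t$ with $t=(1-z)a$. By (3), the first inner integral is at least
$$-\eta t\log\frac{\alpha}{\eta t}\ge-\eta\big[t\log(\alpha/\eta)+1\big].$$
By (8), $\nu_1$ therefore contributes at least
$$
-\eta\log(\alpha/\eta)(1-z)\Phi(z)-2\eta\Lambda^{\kappa'}\ge-(1+o(1))\frac{\alpha^2D(z)}{4(1+\gamma)}-o(\alpha^2).
$$
Since $D(z)\ge\gamma$, the total is bounded below by a positive multiple of $\alpha^2$, uniformly in $\nu$. Lemma 1(b) completes the proof. ∎

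### A.5 Proof of Theorem 3

Put $s=\alpha(1-\epsilon)$, so that $s>\eta$.

**Proof of (i).** We find a range of ranks crossed by retained outliers in both directions, and test the part of that range on which the score varies least.

Let $\delta=3(\alpha^2/\eta)^{1/3}$. The hypothesis is $\epsilon\le(1/2-\delta)\eta$, so $\delta\le1/2$. Moreover, $\delta^3\ge54\alpha$, and hence $\delta\ge216\alpha$. Suppose that $f$ is informative, and take $\mu$ from Lemma 1(a). All ranks are computed under $P$.

**Step 1: A range crossed in both directions.** The measure $\mu$ retains mismatched mass at least $\eta-\epsilon$. It therefore dominates a density $\eta\phi(u,v)$ with $0\le\phi\le1$ and $\iint\phi\ge1/2+\delta$. Set
$$\phi_*(u,v)=\min\{\phi(u,v),\phi(v,u)\}\ge\phi(u,v)+\phi(v,u)-1.$$
Then $\iint_{u<v}\phi_*\ge\delta$, so $\iint_{v-u>\delta/2}\phi_*\ge\delta/2$.

For each pair with $v-u>\delta/2$, the set of $t$ satisfying $u<t<t+\delta/4<v$ has length at least $\delta/4$. Averaging over $t$ gives an interval $I=(t,t']$ of length $\delta/4$, with $0<t<t'<1$, such that
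$$
\min\big\{\mu(U\le t,V>t'),\ \mu(U>t',V\le t)\big\}\ge y:=\delta^2\eta/8 .
$$
Choose submeasures $\nu_E$ and $\nu_L$ of $\mu$ on these two sets, each of mass $y$. Note that $y\le\eta/32\le e^{-2}s$.

**Step 2: A window of small variation.** By Lemma 2(a), one of the two quadrants at $(z,z)$ has $\mu$-mass below $s$. Hence $K(z,z)\le\alpha+\epsilon$ for every $z$. Since $\epsilon\le\alpha/4$,
$$\mu(U\in I,\ V\in I)\ge\delta/4-2\alpha-3\epsilon\ge\delta/4-3\alpha.$$
We can thus partition $I$ into $n$ intervals $J$ with $\mu(U\in I,V\in J)\ge s$, where
$$n-1\ge\frac{\delta}{4\alpha}-5\ge\frac{\delta}{5\alpha}.$$

Choose the interval with the smallest $m(J)$, so that $m(I\setminus J)\ge(n-1)m(J)$. Complete $\nu_E+\nu_L$ to mass $s$ with a part of $\mu$ on $\{U\in I,V\in J\}$. Lemma 2(b) gives
$$
S(\nu)\le\frac\alpha e\,m(J)-\frac56\,y\,m(I\setminus J)\le m(J)\Big(\frac\alpha e-\frac{\delta^3\eta}{48\alpha}\Big)=\alpha\,m(J)\Big(\frac1e-\frac{27}{48}\Big)\le0 .
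$$
This contradicts the choice of $\mu$. ∎

**Proof of (ii).** Take $U=T$ and $V=X$. Since $P(U\le V)=1-\eta/2$, there is $\mu\le P$ of mass $1-\epsilon$ carried by $\{U\le V\}$. Its off-diagonal mass is at most $\eta/2$.

Let $\psi(v)=e^{-Mv}$, and let $\nu\le\mu$ have mass $s$ and center $z$. The integrand $(\psi(V)-\psi(z))w$ is nonnegative outside the off-diagonal set $\{U\le z<V\}$, and it is at least $-\psi(z)$ on that set.

The diagonal points with $p\le1/2$ have mass at least $(s-\eta)/2>0$. They satisfy $w\ge1-\log2$ and $V\le z-(c-1/2)s$. Therefore
$$
S(\nu)\ge\psi(z)\Big[\frac{s-\eta}2\,(1-\log2)\big(e^{M(c-1/2)s}-1\big)-\frac\eta2\Big].
$$
For a sufficiently large fixed $M$, this is at least $e^{-M}$ for every $\nu$. Lemma 1(b) completes the proof. ∎
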